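\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\PP}{\mathcal{P}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Sharp Worst-Case Size Generalization\\ for DeepSets with Continuous Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study what accuracy on small multisets implies about a DeepSets network on large ones.
Errors are worst-case, elements range over a compact path-connected set, and the encoder is only assumed to be continuous.
We first take the target to be an Abelian Lie group operation on $\R^d$, with errors measured in the additive coordinates of the group.
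The best error attainable at size $n>m$ from an $m$-dimensional encoder lies between $(n-m)\delta$ and $n\delta$, where $\delta$ is the error of the best affine map from the encoder to those coordinates.
Both factors are optimal.
Error $\epsilon$ at one size $n>m$ therefore gives, after replacing the decoder, error at most $N\epsilon/(n-m)$ at every size $N$.
A linear bound also holds for every Abelian group with an invariant metric once $n\ge 2m+2$.
For the maximum and for multiplication, no training size suffices, even when $m=6$.
We then drop the algebraic assumption.
For mean pooling on $[0,1]^d$ and any target that is $1$-Lipschitz in Wasserstein distance, one new decoder serves all sizes with additional error $O(n^{-1/d}+m/n)$, which is optimal for $n>m$.
Finally, we bound the error of an unmodified network with any number of mean-pooling rounds on inputs whose pooled vector is sufficiently central.
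No Lipschitz constant of the network appears in any of these bounds.
\end{abstract}

\section{Introduction}
Universal approximation theorems say that a good network exists.
They do not say that every network which fits the training inputs is good.
The difference is especially large for networks on multisets, which are often trained at one input size and used at another.
DeepSets \citep{zaheer} encode each element in $\R^m$, add the codes, and decode the sum.
For scalar elements, the sum can store an entire multiset of up to $m$ elements.
A network can then fit any continuous target at those sizes with an encoder that has nothing to do with the target.

\citet{abe} obtained size generalization by building algebra into the model.
Their Abelian group network uses an invertible encoder and takes its inverse as the decoder.
If it has error $\epsilon$ on all multisets of size at most $a$, their bound at size $N$ grows like $\epsilon N^{1+\log_a(K_1K_2)}$, where $K_1$ and $K_2$ are the Lipschitz constants of the encoder and its inverse.
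In their experiments, ordinary DeepSets also extrapolated well on group operations, and they left the reason as an open problem.
A general DeepSets model has no invertibility to exploit, and its Lipschitz constants may be arbitrarily large.

This work shows that, for worst-case error on a compact path-connected domain, a latent dimension below the training size can take the place of both assumptions.
If a continuous $m$-dimensional encoder allows error $\epsilon$ at size $n>m$ in the additive coordinates of a group on $\R^d$, then those coordinates are within $\epsilon/(n-m)$ of an affine function of the encoder.
Thus the encoder already contains an approximate encoder of an Abelian group network, and its error grows at most linearly with the size.
We extend the linear bound to arbitrary Abelian groups with an invariant metric, for $n\ge2m+2$, and show that it fails for the two semigroup operations tested by \citet{abe}.
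The same geometry gives the optimal transfer rate of a mean-pooled encoder for all Wasserstein-Lipschitz targets on a cube.
These guarantees allow the decoder to be replaced.
We also give conditions under which the trained decoder can be kept.

\section{Preliminaries and Related Work}
\subsection{Definitions}
\subsubsection{Notations}
Unless stated otherwise, $\K\subset\R^d$ is nonempty, compact and path-connected.
Multisets are finite and nonempty, and $|X|$ is the size of $X$.
We write $\PP(\K)$ for the Borel probability measures on $\K$ and $\mu_X$ for the empirical measure of $X$.
For a map $\gamma$ on $\K$, we put
\[
\gamma[X]=\sum_{x\in X}\gamma(x),\qquad \gamma[\mu]=\int\gamma\,d\mu .
\]
The Euclidean norm is $\|\cdot\|$.
On $\PP([0,1]^d)$, $W_1$ is the Wasserstein distance with cost $\|x-y\|_\infty$.

\subsubsection{DeepSets and Their Errors}
An \emph{encoder} of latent dimension $m\ge1$ is a continuous map $\phi:\K\to\R^m$.
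A \emph{decoder} $\rho$ is any function on $\R^m$.
For a target $F$ with values in a metric space, the \emph{error at size $n$} of the model $X\mapsto\rho(\phi[X])$ is
\begin{equation}
\sup_{|X|=n}\dist\bigl(\rho(\phi[X]),F(X)\bigr),
\end{equation}
where $X$ ranges over multisets in $\K$.
We denote its infimum over all decoders by $E_n(\phi)$.
With mean pooling, the decoder receives $\phi[\mu_X]$ instead of $\phi[X]$.

\subsubsection{Algebraic Targets}\label{sec:targets}
A commutative and associative operation $\circ$ defines the target $F(\{x_1,\dots,x_n\})=x_1\circ\dots\circ x_n$.
Every Abelian Lie group operation on $\R^d$ has the form
\begin{equation}\label{eq:group}
x\circ y=\pi^{-1}(\pi(x)+\pi(y))
\end{equation}
for a homeomorphism $\pi$ of $\R^d$ \citep[see][Appendix A.2]{abe}.
We call $\pi$ the \emph{additive coordinates}.
Then $F(X)=\pi^{-1}(\pi[X])$, and we measure errors in the invariant metric
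\begin{equation}\label{eq:metric}
\dist(u,v)=\|\pi(u)-\pi(v)\|_\infty .
\end{equation}

\subsection{Convexity and Quadrature}
We use the following two published results in Section~\ref{sec:general}.

\begin{lemma}[Shapley--Folkman; \citealp{starr}]\label{lem:sf}
Let $S_1,\dots,S_q\subset\R^m$ with $q\ge m$.
Every point of $\sum_j\conv S_j$ equals $\sum_jz_j$, where $z_j\in\conv S_j$ for all $j$ and $z_j\in S_j$ for all $j$ outside a set of $m$ indices.
\end{lemma}

For a compact convex set $H$ and $s\in H$, the \emph{asymmetry} $\kappa(s;H)$ is the least $\kappa\ge1$ such that
\begin{equation}\label{eq:kappa-geo}
\text{for every $h\in H$ there is $h'\in H$ with}\quad \kappa s=h+(\kappa-1)h'.
\end{equation}
It is infinite if there is no such $\kappa$.
By comparing support functions, \eqref{eq:kappa-geo} is equivalent to
\begin{equation}\label{eq:kappa-dual}
\max_Hu\le\kappa\,u(s)\quad\text{for every affine $u$ that is nonnegative on $H$.}
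\end{equation}
A center of symmetry has asymmetry at most $2$.
The centroid of $H$, taken in its affine hull, has asymmetry at most $\dim H+1$ \citep[see][]{grunbaum}.

\begin{lemma}[Equal-Weight Quadrature; Theorem 4 of \citealp{kane}]\label{lem:kane}
Let $\gamma:\K\to\R^M$ be continuous, let $H=\conv\gamma(\K)$, and let $s\in H$ have finite asymmetry.
For every integer $N>(M-1)\kappa(s;H)$, there is a multiset $X$ of size $N$ with $\gamma[X]=Ns$.
\end{lemma}

Kane's parameter $K$ equals $\kappa(s;H)-1$ for any measure $\mu$ with $\gamma[\mu]=s$.
His statement has $\dim H\le M$ in place of $M$ and omits the trivial case $\dim H=0$.

\subsection{Related Work}
\subsubsection{Algebraic Structures and Expressive Power}
\citet{abe} enforce associativity through the architecture, while \citet{ong} encourage it through a penalty.
For scalar elements, DeepSets are universal at size $n$ exactly when $m\ge n$ \citep{wagstaff}.
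\citet{syed} give further lower bounds on the latent dimension, and \citet{yao} study universality across sizes.
These expressivity results ask whether some accurate model exists.
Our question concerns every accurate model.

\subsubsection{Size Generalization}
Fitting small inputs does not in general determine a network on large ones \citep{yehudai}.
\citet{ahuja} prove length generalization and linear identification for DeepSets at zero loss, under smoothness and invertibility assumptions.
\citet{levin} obtain transfer rates from Lipschitz continuity of the network on a limit space; see also \citet{bueno}.
\citet{jiang} analyze sample-size transfer under squared loss for regular encoders and parametric statistical models.
We assume more about the training error, which is a supremum, and require only continuity of the encoder.

\subsubsection{Sums of Connected Sets}
\citet{banakh} show that the $M$-fold sum of a continuum that affinely spans $\R^M$ has nonempty interior.
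The zero-error case of our Theorem~\ref{thm:law} follows from their result, and it is a relative of the Darmois--Koopman--Pitman theorem \citep{bnp}.
The contribution of Theorem~\ref{thm:law} is stability at every error level, uniformly over encoders and with optimal constants.
Its proof uses the theorem of \citet{hobby}, in the Borsuk--Ulam form of \citet{pinkus}.
The idea of halving repeatedly while keeping the half with fewer pieces comes from \citet{stromquist}.
Lemma~\ref{lem:kane} is a quantitative form of a theorem of \citet{seymour}.

\section{Main Results}
We begin with a geometric fact that moves information between sizes.
We apply it to group operations, show what goes wrong for semigroups, and then turn to targets without algebraic structure.

\subsection{Motivation on Collisions}
A \emph{collision} of size $n$ is a pair of multisets $X,Y$ of size $n$ with $\phi[X]=\phi[Y]$.
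Every decoder errs by at least $\frac12\dist(F(X),F(Y))$ on one of them.
To prove size generalization, we want to turn a harmful large collision into a harmful small one.
Subsampling makes the two pooled vectors only approximately equal, which says nothing about a steep decoder.
Connectedness allows us to keep them exactly equal.

\begin{proposition}[Exact Convexification of Differences]\label{prop:convex}
Let $\gamma:\K\to\R^M$ be continuous, and put $D_k=\{\gamma[X]-\gamma[Y]:|X|=|Y|=k\}$.
For every integer $\lambda\ge1$,
\begin{equation}
\lambda\cdot\conv D_1\subset D_{M+\lambda-1}.
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:convex}.
Applying Lemma~\ref{lem:kane} to the symmetric set $D_1$ would give the inclusion with $2M+\lambda-1$ summands.
The smaller count is what makes the next theorem sharp.

\subsection{Abelian Group Targets}
For the operation \eqref{eq:group}, define
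\begin{equation}\label{eq:delta}
\delta(\phi)=\min_{A\in\R^{d\times m},\,b\in\R^d}\ \max_{x\in\K}\|\pi(x)-A\phi(x)-b\|_\infty .
\end{equation}
This number depends on neither a decoder nor a multiset size.

\begin{theorem}[Error Law for Abelian Groups]\label{thm:law}
Let $\K$ be compact and path-connected, and let $\phi:\K\to\R^m$ be continuous.
For the target \eqref{eq:group} with the metric \eqref{eq:metric}, and for every $n>m$,
\begin{equation}\label{eq:law}
(n-m)\,\delta(\phi)\le E_n(\phi)\le n\,\delta(\phi).
\end{equation}
If some decoder has error at most $\epsilon$ at one size $n>m$, then there is an affine image $\psi=A\phi+b$ of the encoder such that, for every multiset $X$ in $\K$,
\begin{equation}\label{eq:transfer}
\dist\bigl(\pi^{-1}(\psi[X]),F(X)\bigr)\le\frac{|X|}{n-m}\,\epsilon .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:law}.
Section~\ref{sec:sharp} shows that both factors in \eqref{eq:law} are optimal and that no such guarantee holds for $n\le m$.
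For scalar elements, the guarantee thus begins at exactly the size where universality ends.
If $\pi$ is bi-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_\infty$, we may use Euclidean errors throughout and multiply \eqref{eq:transfer} by its two Lipschitz constants.
These constants belong to the target and do not depend on the network.

The decoder has to be replaced in general, since a large sum can leave the region in which it was trained.
Under slightly stronger assumptions, this is the only way in which the trained model can violate a linear error bound.

\begin{theorem}[Size Generalization of the Trained Model]\label{thm:own}
In the setting of Theorem~\ref{thm:law}, let $n\ge m+3$, and let $\rho$ have error at most $\epsilon$ at all sizes up to $n$.
Let $X$ have size $N\ge2n$, and suppose that $\phi[X]=\phi[Y]$ for some $Y$ with $|Y|\le n$.
Then
\begin{equation}
\dist\bigl(\rho(\phi[X]),F(X)\bigr)\le\left(1+\frac{2N}{\lfloor (n-m)/3\rfloor}\right)\epsilon .
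\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:own}.
Both arguments rescale differences of target values, which is impossible in a general group.
However, a large collision can also be cut into a linear number of small ones.
This covers tori and groups of infinite dimension, at the price of doubling the training size.

\begin{theorem}[Arbitrary Abelian Groups]\label{thm:any}
Let $G$ be an Abelian group with a translation-invariant metric, let $g:\K\to G$ be any map, and let $F(X)=g[X]$.
If $\K$ is compact and path-connected and $\phi:\K\to\R^m$ is continuous, then
\begin{equation}
E_N(\phi)\le\frac{4N}{n-2m-1}\,E_n(\phi)\qquad\text{for all }N\ge n\ge2m+2 .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:any}.

\subsection{Abelian Semigroup Targets}
The identity is the only idempotent of a group.
A second idempotent gives an encoder room to hide a collision until any prescribed size.
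In this subsection, errors are Euclidean.

\begin{theorem}[Failure in the Presence of a Second Idempotent]\label{thm:fail}
Let $\circ$ be a continuous Abelian semigroup operation on $\R^d$.
Suppose that $\K$ contains points $e\ne z$ such that $z\circ z=z$, and that $e\circ x=x$ and $z\circ x\in\K$ for all $x\in\K$.
Suppose that an encoder of dimension $m$ and a continuous decoder have error at most $\epsilon$ at all sizes up to $k$.
Then for every $\eta>0$ there is an encoder $\psi$ of dimension $2m+2$ that, with a continuous decoder, has error at most $\epsilon+\eta$ at all sizes up to $k$, while
\begin{equation}
E_{k+1}(\psi)\ge\tfrac12\|e-z\|-\eta .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:fail}.
Whenever a fixed $m$ permits arbitrarily small $\epsilon$ for every $k$, no training size guarantees generalization in dimension $2m+2$.
Section~\ref{sec:semi} checks this for $\max(x,y)$, $xy$ and $x+y+xy/2$.

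\subsection{General Multiset Targets}\label{sec:general}
We now use mean pooling and let the target be a function $F:\PP(\K)\to\R$, evaluated on a multiset as $F(\mu_X)$.
A bound on all of $\PP(\K)$ covers all sizes at once.
The target need not be representable by any network of finite latent dimension.

\begin{theorem}[Size Generalization for Lipschitz Targets]\label{thm:lip}
Let $\K=[0,1]^d$, and let $F$ be $1$-Lipschitz for $W_1$.
Let $\phi:\K\to\R^m$ be continuous, and suppose that $X\mapsto\rho(\phi[\mu_X])$ has error at most $\epsilon$ at size $n$.
\begin{enumerate}
\item[(a)] There is a continuous decoder $\rho'$ such that, for every $\mu\in\PP(\K)$,
\begin{equation}
|\rho'(\phi[\mu])-F(\mu)|\le\epsilon+4n^{-1/d}+\frac{2m}{n}.
\end{equation}
\item[(b)] Suppose that $n\ge m(m+1)$. Let $c$ be the centroid of $\conv\phi(\K)$, and put $\psi=(1-m^2/n)\phi+(m^2/n)c$. Then, for every $\mu\in\PP(\K)$,
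\begin{equation}
|\rho(\psi[\mu])-F(\mu)|\le\epsilon+4n^{-1/d}+\frac{m(m+1)}{n}.
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lip}.
Part (b) keeps the trained decoder and only rescales and shifts the output of the encoder.
This change does not depend on the target.

Finally, we consider networks that pool several times and are not modified at all.
A \emph{mean-pooling network with $m$ channels} computes
\begin{equation}
s_r(\mu)=\int\phi_r\bigl(x,s_1(\mu),\dots,s_{r-1}(\mu)\bigr)\,d\mu(x)\quad(1\le r\le R)
\end{equation}
and outputs $f(\mu)=\rho(s(\mu))$, where $s=(s_1,\dots,s_R)\in\R^m$.
We require only that each $\phi_r$ be continuous in $x$.
This includes stacks of equivariant DeepSets layers with mean pooling.
It also includes attention through finitely many inducing points \citep{lee}, since each attention average over the input is a ratio of two means.
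It does not include full self-attention.

For an input $\mu$, let $\phi_\mu:\K\to\R^m$ collect the maps $\phi_r(\,\cdot\,,s_1(\mu),\dots,s_{r-1}(\mu))$, and put
\begin{equation}
\kappa(\mu)=\kappa\bigl(s(\mu);\conv\phi_\mu(\K)\bigr).
\end{equation}
This quantity is determined by the network and the input, without labels.

\begin{theorem}[Unmodified Networks of Any Depth]\label{thm:deep}
Let $f$ be a mean-pooling network with $m$ channels on a compact path-connected set $\K$, with error at most $\epsilon$ at size $n$.
Let $\mu\in\PP(\K)$ satisfy $2m\kappa(\mu)<n$.
\begin{enumerate}
\item[(a)] If $F(\nu)=g[\nu]$ for a continuous $g:\K\to\R$, then
\begin{equation}
|f(\mu)-F(\mu)|\le\frac{\epsilon}{1-2m\kappa(\mu)/n}.
\end{equation}
\item[(b)] If $\K=[0,1]^d$ and $F$ is $1$-Lipschitz for $W_1$, then
\begin{equation}
|f(\mu)-F(\mu)|\le\epsilon+4n^{-1/d}+\frac{2m\kappa(\mu)}{n}.
\end{equation}
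\end{enumerate}
\end{theorem}

The proof, which rests on Lemma~\ref{lem:kane}, is in Appendix~\ref{app:deep}.

\section{Examples}
The following examples test the constants and the hypotheses of the theorems.

\subsection{Addition}\label{sec:sharp}
Let $\K=[0,1]$ and $x\circ y=x+y$, with $\pi$ the identity.
The zero encoder has $\delta=1/2$ and $E_n=n/2$, so it attains the upper bound in \eqref{eq:law}.
For the lower bound, consider $\phi_\beta(x)=(e^{\beta x},e^{2\beta x},\dots,e^{m\beta x})$ with $\beta\ge1$.

\begin{proposition}[Sharpness]\label{prop:sharp}
We have $E_n(\phi_\beta)=0$ for $n\le m$.
As $\beta\to\infty$, we have $\delta(\phi_\beta)\to1/2$, and $E_n(\phi_\beta)\to(n-m)/2$ for every $n>m$.
\end{proposition}
\begin{proof}
By Newton's identities, $\phi_\beta[X]$ determines the elementary symmetric polynomials $\sigma_1,\dots,\sigma_m$ of the numbers $e^{\beta x}$, $x\in X$.
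For $n\le m$, these determine $X$.

Next, let $P$ be a polynomial of degree at most $m$ with $|x-P(e^{\beta(x-1)})|\le\delta(\phi_\beta)\le1/2$ on $[0,1]$.
Then $|P|\le3/2$ on $[1/2,1]$, so $|P'|\le C_m$ on $[0,1]$ for a constant depending only on $m$.
Comparing $x=0$ with $x=1-\beta^{-1/2}$ gives
\[
1-\beta^{-1/2}\le2\delta(\phi_\beta)+C_me^{-\sqrt\beta}.
\]
Hence $\delta(\phi_\beta)\to1/2$.

For $n>m$, let $T$ be the sum of the $m$ largest elements of $X$.
Then $e^{\beta T}\le\sigma_m\le\binom nm e^{\beta T}$, and the other elements sum to a number in $[0,n-m]$.
The decoder $\beta^{-1}\log\sigma_m+(n-m)/2$ therefore has error at most $(n-m)/2+\beta^{-1}\log\binom nm$.
Theorem~\ref{thm:law} gives the matching lower bound.
\end{proof}

Connectedness cannot be dropped.
On $\K=\{0,1,2\}$, let $\phi$ take the values $0,1,k+1$, where $k\ge2$.
At sizes up to $k$, the pooled value determines the numbers of ones and twos, so addition is computed exactly.
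At size $k+1$, the multisets $\{1,\dots,1\}$ and $\{2,0,\dots,0\}$ collide, and their sums differ by $k-1$.

\subsection{Maximum and Multiplication}\label{sec:semi}
For the maximum on $[0,1]$, take $e=0$ and $z=1$.
The maps $\phi(x)=x^p$ and $\rho(s)=|s|^{1/p}$ have error at most $k^{1/p}-1$ at sizes up to $k$.
This tends to zero as $p\to\infty$, so Theorem~\ref{thm:fail} rules out every training size in latent dimension $4$.

For multiplication on $[-5,5]$, take $e=1$ and $z=0$.
For $0<t<1$, let $\chi$ be continuous with $\chi=1$ on $[-5,-t]$ and $\chi=0$ on $[t,5]$.
Put
\[
\phi(x)=\bigl(\log\max(|x|,t),\,\chi(x)\bigr),\qquad\rho(u,v)=\exp(u)\cos(\pi v),
\]
where $\pi$ here denotes the usual constant.
The model is exact if every element satisfies $|x|\ge t$.
Otherwise, at sizes up to $k$, both the output and the target have absolute value at most $5^{k-1}t$.
Letting $t\to0$ shows that no training size suffices in latent dimension $6$.
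The same holds for $x+y+xy/2$ on $[-5,5]$, which becomes multiplication under $x\mapsto1+x/2$.

\subsection{Mean Pooling}
\paragraph{Both terms of Theorem~\ref{thm:lip}(a) are needed.}
Let $F(\mu)$ be the mean of the first coordinate, and apply $\phi_\beta$ to that coordinate.
For $n>m$, the best error at size $n$ tends to $\frac12-\frac m{2n}$ as $\beta\to\infty$.
By \eqref{eq:law}, every decoder has error at least $\delta(\phi_\beta)\to\frac12$ over all sizes.
The loss can thus approach $m/(2n)$.

For the other term, let $F(\mu)=\min_{|X|=n}W_1(\mu,\mu_X)$ and $\phi=0$.
The target vanishes at size $n$.
Any $n$ cubes of side $(2n)^{-1/d}$ cover at most half of $[0,1]^d$, so $F\ge\frac14(2n)^{-1/d}$ at the uniform measure.
Every decoder therefore has error at least $n^{-1/d}/16$ on $\PP(\K)$.

\paragraph{An unmodified network needs a condition on the input.}
Let $\phi(x)=(x,x^2)$ on $[0,1]$.
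For $N>n$, the multiset $\{1,0,\dots,0\}$ of size $N$ has pooled mean $(1/N,1/N)$.
No multiset of size $n$ has this mean, because equality of the two coordinates forces all elements into $\{0,1\}$.
A continuous decoder can thus fit $F=0$ exactly at size $n$ and be arbitrarily wrong on this input.

The order $m\kappa(\mu)$ in Theorem~\ref{thm:deep} is also necessary.
For $m\ge2$, $\kappa_0\ge2$ and $\eta>0$, Proposition 9 of \citet{kane} constructs an $m$-dimensional encoder on $[0,1]$ and a mean of asymmetry at most $\kappa_0+\eta$ that is not attained at any size $n\le(m-1)\kappa_0$.

\section{Conclusion and Future Work}
On a compact path-connected domain, worst-case accuracy at a size above the latent dimension forces a continuous encoder to contain, approximately and up to an affine map, the additive coordinates of an Abelian Lie group on $\R^d$.
We determined the optimal constant in this statement, proved a linear error bound for all Abelian groups with an invariant metric at twice the training size, and showed that a second idempotent can destroy the guarantee.
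For mean pooling on a cube, we obtained the optimal transfer rate of the encoder for Wasserstein-Lipschitz targets.

These results give a worst-case answer to the question of \citet{abe} about DeepSets.
They do not certify the particular runs in that paper, which used mean squared error, sizes at most $4$, and latent dimensions chosen between $2$ and $32$.
An average-case theory with mild assumptions on the encoder is the main open direction.
We also do not know whether $2m+2$ can be lowered to $m+1$ in a linear bound for arbitrary groups, or whether a better center reduces the term of order $m^2/n$ in Theorem~\ref{thm:lip}(b) to order $m/n$.

\begin{thebibliography}{99}
\bibitem[Abe et~al.(2021)]{abe} K.~Abe, T.~Maehara and I.~Sato. Abelian neural networks. arXiv:2102.12232, 2021.
\bibitem[Ahuja and Mansouri(2024)]{ahuja} K.~Ahuja and A.~Mansouri. On provable length and compositional generalization. arXiv:2402.04875, 2024.
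\bibitem[Banakh et~al.(2019)]{banakh} T.~Banakh, E.~Jab{\l}o\'nska and W.~Jab{\l}o\'nski. The continuity of additive and convex functions which are upper bounded on non-flat continua in $\R^n$. \emph{Topol. Methods Nonlinear Anal.} 54, 2019.
\bibitem[Barndorff-Nielsen and Pedersen(1968)]{bnp} O.~Barndorff-Nielsen and K.~Pedersen. Sufficient data reduction and exponential families. \emph{Math. Scand.} 22, 1968.
\bibitem[Bueno and Hylton(2021)]{bueno} C.~Bueno and A.~Hylton. On the representation power of set pooling networks. \emph{NeurIPS}, 2021.
\bibitem[Gr\"unbaum(1963)]{grunbaum} B.~Gr\"unbaum. Measures of symmetry for convex sets. \emph{Proc. Sympos. Pure Math.} 7, 1963.
\bibitem[Hobby and Rice(1965)]{hobby} C.~R. Hobby and J.~R. Rice. A moment problem in $L_1$ approximation. \emph{Proc. Amer. Math. Soc.} 16, 1965.
\bibitem[Jiang et~al.(2026)]{jiang} H.~Jiang, Y.~Wang and Y.~Yang. Neural estimation with Deep Sets: sample-size transfer and statistical efficiency. arXiv:2612.21119, 2026.
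\bibitem[Kane(2015)]{kane} D.~M. Kane. Small designs for path-connected spaces and path-connected homogeneous spaces. \emph{Trans. Amer. Math. Soc.} 367, 2015. Numbering follows arXiv:1112.4900.
\bibitem[Lee et~al.(2019)]{lee} J.~Lee, Y.~Lee, J.~Kim, A.~Kosiorek, S.~Choi and Y.~W. Teh. Set Transformer: a framework for attention-based permutation-invariant neural networks. \emph{ICML}, 2019.
\bibitem[Levin et~al.(2025)]{levin} E.~Levin, Y.~Ma, M.~D\'iaz and S.~Villar. On transferring transferability: towards a theory for size generalization. arXiv:2505.23599, 2025.
\bibitem[Ong and Veli\v{c}kovi\'c(2022)]{ong} E.~Ong and P.~Veli\v{c}kovi\'c. Learnable commutative monoids for graph neural networks. arXiv:2212.08541, 2022.
\bibitem[Pinkus(1976)]{pinkus} A.~Pinkus. A simple proof of the Hobby--Rice theorem. \emph{Proc. Amer. Math. Soc.} 60, 1976.
\bibitem[Seymour and Zaslavsky(1984)]{seymour} P.~D. Seymour and T.~Zaslavsky. Averaging sets: a generalization of mean values and spherical designs. \emph{Adv. Math.} 52, 1984.
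\bibitem[Starr(1969)]{starr} R.~M. Starr. Quasi-equilibria in markets with non-convex preferences. \emph{Econometrica} 37, 1969.
\bibitem[Stromquist and Woodall(1985)]{stromquist} W.~Stromquist and D.~R. Woodall. Sets on which several measures agree. \emph{J. Math. Anal. Appl.} 108, 1985.
\bibitem[Syed et~al.(2026)]{syed} A.~Syed, A.~Nambiar and J.~W. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377, 2026.
\bibitem[Wagstaff et~al.(2022)]{wagstaff} E.~Wagstaff, F.~B. Fuchs, M.~Engelcke, M.~A. Osborne and I.~Posner. Universal approximation of functions on sets. \emph{J. Mach. Learn. Res.} 23, 2022.
\bibitem[Yao et~al.(2026)]{yao} S.~Yao, E.~Levin and M.~D\'iaz. Any-dimensional invariant universality. arXiv:2605.23156, 2026.
\bibitem[Yehudai et~al.(2021)]{yehudai} G.~Yehudai, E.~Fetaya, E.~Meirom, G.~Chechik and H.~Maron. From local structures to size generalization in graph neural networks. \emph{ICML}, 2021.
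\bibitem[Zaheer et~al.(2017)]{zaheer} M.~Zaheer, S.~Kottur, S.~Ravanbakhsh, B.~P\'oczos, R.~Salakhutdinov and A.~Smola. Deep Sets. \emph{NeurIPS}, 2017.
\end{thebibliography}

\appendix
\section{Proofs}
\subsection{Proof of Proposition~\ref{prop:convex}}\label{app:convex}
We first recall the Hobby--Rice theorem in the form that we need.
The \emph{increment} of a curve $\Gamma$ over $[\alpha,\beta]$ is $\Gamma(\beta)-\Gamma(\alpha)$.

\begin{lemma}\label{lem:split}
Let $k\ge1$ be an integer and let $\Gamma:[0,k]\to\R^M$ be continuous.
Then $[0,k]$ can be cut into at most $k+M$ intervals, each contained in some $[i-1,i]$, and these can be divided into two classes so that the increments in each class sum to $\frac12(\Gamma(k)-\Gamma(0))$.
\end{lemma}
\begin{proof}
For $u$ in the unit sphere of $\R^{M+1}$, put $t_j=k\sum_{i\le j}u_i^2$ for $0\le j\le M+1$.
The map
\[
u\longmapsto\sum_{j=1}^{M+1}\sgn(u_j)\bigl(\Gamma(t_j)-\Gamma(t_{j-1})\bigr)\in\R^M
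\]
is odd.
It is continuous because the $j$-th increment tends to zero with $u_j$.
By the Borsuk--Ulam theorem, it has a zero.
The signs at this zero divide at most $M+1$ intervals into two classes with equal total increments.
Cutting also at $1,\dots,k-1$ leaves at most $k+M$ intervals.
\end{proof}

We apply the lemma to the following curve.
Given $X=\{x_1,\dots,x_k\}$ and $Y=\{y_1,\dots,y_k\}$, choose paths $p_i:[i-1,i]\to\K$ from $y_i$ to $x_i$.
For a continuous $\gamma$, define
\begin{equation}\label{eq:curve}
\Gamma_\gamma(t)=\sum_{j<i}\bigl(\gamma(x_j)-\gamma(y_j)\bigr)+\gamma(p_i(t))-\gamma(y_i),\qquad t\in[i-1,i].
\end{equation}
This curve is continuous, and its total increment is $\gamma[X]-\gamma[Y]$.
Its increment over $[\alpha,\beta]\subset[i-1,i]$ is $\gamma(p_i(\beta))-\gamma(p_i(\alpha))$, which belongs to $D_1$.

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
The set $D_k$ is the sum of $k$ copies of $D_1$.
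It is compact, and it increases with $k$ because $0\in D_1$.
Apply Lemma~\ref{lem:split} to \eqref{eq:curve} and keep the class with fewer intervals.
This gives
\begin{equation}\label{eq:half}
\tfrac12D_k\subset D_{\lfloor(k+M)/2\rfloor}.
\end{equation}
Fix an integer $t\ge0$, and put $k_0=\lambda2^t$ and $k_{j+1}=\lfloor(k_j+M)/2\rfloor$.
Since $k_{j+1}-M\le(k_j-M)/2$, we have
\[
k_t-M\le2^{-t}(\lambda2^t-M)<\lambda .
\]
Thus $k_t\le M+\lambda-1$, and \eqref{eq:half} yields $2^{-t}D_{\lambda2^t}\subset D_{M+\lambda-1}$.

If $v$ is a convex combination of points of $D_1$ whose weights are multiples of $2^{-t}$, then $\lambda v\in2^{-t}D_{\lambda2^t}$.
As $t$ varies, such points are dense in $\conv D_1$.
The claim follows because $D_{M+\lambda-1}$ is closed.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:law}}\label{app:law}
\begin{proof}
Write $\delta=\delta(\phi)$.
The minimum in \eqref{eq:delta} is attained, since it is a distance to a finite-dimensional space of functions.
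For a minimizer $\psi=A\phi+b$,
\begin{equation}\label{eq:upper}
\|\psi[X]-\pi[X]\|_\infty\le|X|\,\delta .
\end{equation}
The decoder $s\mapsto\pi^{-1}(As+nb)$ therefore gives $E_n(\phi)\le n\delta$.

The minimization in \eqref{eq:delta} separates over the coordinates of $\pi$.
Hence some coordinate $g$ satisfies $\min_{a,b}\max_\K|g-a\cdot\phi-b|=\delta$.
Put $\gamma=(\phi,g):\K\to\R^{m+1}$, and define $D_k$ using this map.
We claim that
\begin{equation}\label{eq:vertical}
(0,2\delta)\in\conv D_1 .
\end{equation}
Otherwise, strict separation from this compact convex set gives $(a,c)\in\R^m\times\R$ with
\[
2c\delta>\max_\K(a\cdot\phi+cg)-\min_\K(a\cdot\phi+cg)\ge0 .
\]
Then $c>0$, and the range of $g+a\cdot\phi/c$ has length less than $2\delta$.
Subtracting the midpoint of this range contradicts the choice of $g$.
This proves \eqref{eq:vertical}.

Proposition~\ref{prop:convex}, with $M=m+1$ and $\lambda=n-m$, now gives multisets $X,Y$ of size $n$ such that
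\[
\phi[X]=\phi[Y],\qquad g[X]-g[Y]=2(n-m)\delta .
\]
Every decoder has error at least $(n-m)\delta$ on one of them, which proves \eqref{eq:law}.
If $E_n(\phi)\le\epsilon$, then $\delta\le\epsilon/(n-m)$, and \eqref{eq:upper} gives \eqref{eq:transfer}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:own}}\label{app:own}
\begin{proof}
Put $k=|Y|$ and $j=\lfloor(n-m)/3\rfloor\ge1$.
Fix a coordinate $g$ of $\pi$ and a point $x_0\in\K$.
Let $\gamma=(\phi,g)$ and $H=\conv\gamma(\K)$, so that $\conv D_1=H-H$.
The points $h_X=\gamma[X]/N$ and $h_Y=\gamma[Y]/k$ lie in $H$, and
\[
v:=\frac{\gamma[X]-\gamma[Y]}{N-k}=\gamma(x_0)+\bigl(h_X-\gamma(x_0)\bigr)+\frac{k}{N-k}(h_X-h_Y).
\]
Since $k\le N-k$, we have $v\in\gamma(x_0)+2\conv D_1$.
By Proposition~\ref{prop:convex}, $jv\in j\gamma(x_0)+D_{m+2j}$.
Hence there are multisets $X'$ and $Y'$, of sizes $m+3j\le n$ and $m+2j$, with $\gamma[X']-\gamma[Y']=jv$.

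The first $m$ coordinates of $v$ vanish, so the model has the same output on $X'$ and $Y'$.
Its error on both is at most $\epsilon$, and therefore
\[
\frac{j}{N-k}\,|g[X]-g[Y]|=|g[X']-g[Y']|\le2\epsilon .
\]
This holds for each coordinate $g$, so $\dist(F(X),F(Y))\le2N\epsilon/j$.
Finally, $\rho(\phi[X])=\rho(\phi[Y])$ is within $\epsilon$ of $F(Y)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:any}}\label{app:any}
\begin{proof}
Let $\Delta_k\in[0,\infty]$ be the supremum of $\dist(g[X],g[Y])$ over collisions of size $k$.
Adding a common element to both multisets shows that $\Delta_k$ is nondecreasing.
Moreover,
\begin{equation}\label{eq:gap}
\tfrac12\Delta_k\le E_k(\phi)\le\Delta_k .
\end{equation}
For the second inequality, decode each pooled vector by the target value of one multiset of size $k$ that produces it.

Take a collision $X,Y$ of size $k$, and apply Lemma~\ref{lem:split} to $t\mapsto(\Gamma_\phi(t),t)\in\R^{m+1}$.
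There are at most $k+m+1$ intervals.
Each class has total length $k/2$, so it contains at least $k/2$ intervals.
Each class therefore contains at most $\lfloor k/2\rfloor+m+1$ intervals.

For the class $\ell\in\{1,2\}$, let $X_\ell$ and $Y_\ell$ consist of the points $p_i(\beta)$ and $p_i(\alpha)$, respectively, as $[\alpha,\beta]\subset[i-1,i]$ runs through the class.
The total increment of $\Gamma_\phi$ is zero, so $X_\ell,Y_\ell$ is a collision.
Telescoping along each path gives the identity
\[
g[X]-g[Y]=(g[X_1]-g[Y_1])+(g[X_2]-g[Y_2])
\]
in $G$.
By invariance of the metric, $\Delta_k\le2\Delta_{\lfloor k/2\rfloor+m+1}$.

Let $k_0=N$ and $k_{j+1}=\lfloor k_j/2\rfloor+m+1$.
Then $k_t-(2m+2)\le2^{-t}(N-2m-2)<2^{-t}N$.
Take the least $t\ge0$ with $2^t\ge N/(n-2m-1)$.
Then $k_t<n+1$ and $2^t\le2N/(n-2m-1)$, so
\[
\Delta_N\le2^t\Delta_{k_t}\le\frac{2N}{n-2m-1}\,\Delta_n .
\]
Together with \eqref{eq:gap}, this proves the theorem.
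\end{proof}

\subsection{Proof of Theorem~\ref{thm:fail}}\label{app:fail}
\begin{proof}
Let $(\phi,\rho)$ be the given model.
For a radius $0<r<\|e-z\|$ to be chosen later, put
\[
\tau(x)=\max\bigl(0,\,3-3\|x-z\|/r\bigr),\qquad\theta(x)=\min\bigl(1,\max(0,\tau(x)-1)\bigr).
\]
Since $\K$ is connected, $\tau(\K)=[0,3]$.
Choose a continuous path $c:[0,3]\to\R^2$ with $c(t)=(0,\min(t,1))$ for $t\le2$.
On $[2,3]$, let it stay in
\[
\bigl([-k,1]\times\{1\}\bigr)\cup\bigl(\{-k,1\}\times[0,1]\bigr)
\]
and visit both $(1,0)$ and $(-k,0)$.
Writing $\theta=\theta(x)$, define
\begin{align*}
\psi(x)&=\bigl((1-\theta)\phi(x)+\theta\phi(e),\ (1-\theta)\phi(z\circ x)+\theta\phi(z),\ c(\tau(x))\bigr),\\
\rho'(u,v,w)&=(1-\alpha)\rho(u)+\alpha\rho(v),\qquad\alpha=\min(1,\|w\|_\infty).
\end{align*}
Both maps are continuous.

\paragraph{Sizes up to $k$.}
Let $|X|\le k$ and $\psi[X]=(u,v,w)$.
We claim that $\alpha=1$ if some element has $\tau\ge1$.
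This is clear if $w_2\ge1$.
If $w_2<1$, then $c(\tau(x))$ lies on one of the two vertical segments for every element with $\tau(x)\ge1$.
The other elements contribute zero to $w_1$.
Thus $w_1=i-kj$ for nonnegative integers with $1\le i+j\le k$.
This is a nonzero integer, which proves the claim.

If $\alpha<1$, it follows that $\theta$ vanishes on $X$.
Then $u=\phi[X]$, and $\|\rho(u)-F(X)\|\le\epsilon$.

If $\alpha>0$, some $x_1\in X$ is within $r$ of $z$.
Let $Z=\{z\circ x:x\in X\}$, a multiset in $\K$.
Since $z$ is idempotent, $F(Z)=z\circ F(X)$, which is the value of $F$ after replacing only $x_1$ by $z\circ x_1$.
Both $x_1$ and $z\circ x_1$ tend to $z$ as $r\to0$, so $\|F(Z)-F(X)\|\to0$.
Also $\|v-\phi[Z]\|\to0$, because $\theta$ vanishes outside the ball of radius $r$ about $z$.
By compactness, both limits are uniform over these multisets.
The decoder $\rho$ is uniformly continuous on bounded sets, so $\|\rho(v)-F(X)\|\le\epsilon+\eta$ for small $r$.

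Each term with positive weight in $\rho'$ is thus within $\epsilon+\eta$ of $F(X)$, and so is $\rho'(\psi[X])$.

\paragraph{Size $k+1$.}
Choose $a,b\in\K$ with $\tau(a),\tau(b)\ge2$, $c(\tau(a))=(1,0)$ and $c(\tau(b))=(-k,0)$.
Then
\[
k\psi(a)+\psi(b)=(k+1)\bigl(\phi(e),\phi(z),0\bigr)=(k+1)\psi(e).
\]
Hence $\{a,\dots,a,b\}$ and $\{e,\dots,e\}$ collide.
The second has target value $e$.
The target value of the first tends to $z$ as $r\to0$.
For small $r$, this gives the stated lower bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lip}}\label{app:lip}
In this subsection, $\K=[0,1]^d$.
We start with a standard quantization argument.

\begin{lemma}\label{lem:cells}
Let $\mu\in\PP(\K)$ and $1\le q\le n$.
There are $\mu_1,\dots,\mu_q\in\PP(\K)$, with supports $A_1,\dots,A_q$, such that $\mu=\frac1q\sum_j\mu_j$ and the following holds.
If $X$ consists of one point $x_j\in A_j$ for each of $n-r$ distinct indices $j$, together with $r$ arbitrary points, then
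\[
W_1(\mu_X,\mu)\le4n^{-1/d}+r/n .
\]
\end{lemma}
\begin{proof}
Put $\ell=\lfloor q^{1/d}\rfloor\ge q^{1/d}/2$.
Partition $\K$ into $\ell^d$ cubical cells of side $1/\ell$, ordered so that the closures of consecutive cells meet.
Go through the cells in this order and divide the mass of $\mu$ into $q$ consecutive equal portions $\mu_j/q$, splitting the restriction to a cell proportionally when necessary.
The portion $j$ uses cells with indices between $a_j$ and $b_j$, where $b_j\le a_{j+1}$.
Hence
\[
\sum_j\diam A_j\le\sum_j\frac{b_j-a_j+1}{\ell}\le\frac{\ell^d+q}{\ell}\le4q^{1-1/d}\le4n^{1-1/d},
\]
with diameters taken in $\|\cdot\|_\infty$.
Transport the mass $1/n$ at each $x_j$ to $\mu_j/n$, which is possible because $n\ge q$.
This costs at most $4n^{-1/d}$.
The remaining mass is $r/n$, and it moves a distance of at most $1$.
\end{proof}

\begin{lemma}\label{lem:match}
Let $\phi:\K\to\R^m$ be continuous, let $H=\conv\phi(\K)$, and let $c\in H$ satisfy $\kappa(c;H)\le\kappa<\infty$.
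Let $k>(m-1)\kappa$ be an integer, and let $n\ge k+m$.
For every $\mu\in\PP(\K)$, there is a multiset $X$ of size $n$ such that
\[
\phi[X]=(n-k)\phi[\mu]+kc,\qquad W_1(\mu_X,\mu)\le4n^{-1/d}+\frac{k+m}{n}.
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:cells} with $q=n-k\ge m$.
Since $\phi[\mu_j]\in\conv\phi(A_j)$, Lemma~\ref{lem:sf} gives a set $J$ of $m$ indices, points $x_j\in A_j$ for $j\notin J$, and $h\in H$ with
\[
q\,\phi[\mu]=\sum_{j\notin J}\phi(x_j)+mh .
\]
Put $s=(mh+kc)/(m+k)$.
Every affine $u\ge0$ on $H$ satisfies $u(s)\ge k\,u(c)/(m+k)$.
By \eqref{eq:kappa-dual}, $\kappa(s;H)\le(m+k)\kappa/k$, and so $(m-1)\kappa(s;H)<m+k$.
Lemma~\ref{lem:kane} provides $m+k$ points whose codes sum to $mh+kc$.
Let $X$ consist of these points and the $x_j$, and use Lemma~\ref{lem:cells} with $r=k+m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
(a) The range of $F$ has length at most $1$, so a constant decoder suffices if $n<2m$.
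Assume that $n\ge2m$, and let $\mu,\nu\in\PP(\K)$ satisfy $\phi[\mu]=\phi[\nu]$.
Apply Lemma~\ref{lem:cells} to both measures with $q=n-m+1$, obtaining supports $A_j$ and $A'_j$.
The vectors $\phi[\mu_j]-\phi[\nu_j]$ sum to zero and lie in $\conv(\phi(A_j)-\phi(A'_j))$.
By Lemma~\ref{lem:sf},
\[
0=\sum_{j\notin J}\bigl(\phi(x_j)-\phi(y_j)\bigr)+v,
\]
where $|J|=m$, $x_j\in A_j$, $y_j\in A'_j$, and $v\in m\cdot\conv(\phi(\K)-\phi(\K))$.

Proposition~\ref{prop:convex}, with $M=\lambda=m$, writes $v=\phi[X']-\phi[Y']$ with $|X'|=|Y'|=2m-1$.
Add the $x_j$ to $X'$ and the $y_j$ to $Y'$.
The result is a collision $X,Y$ of size $(q-m)+(2m-1)=n$, so $|F(\mu_X)-F(\mu_Y)|\le2\epsilon$.
Lemma~\ref{lem:cells}, with $r=2m-1$, now gives
\[
|F(\mu)-F(\nu)|\le2\epsilon',\qquad\epsilon'=\epsilon+4n^{-1/d}+\frac{2m-1}{n}.
\]

For each $s\in H=\conv\phi(\K)$, there is therefore a number $a_s$ with $|a_s-F(\mu)|\le\epsilon'$ whenever $\phi[\mu]=s$.
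The space $\PP(\K)$ is compact, and both $F$ and $\mu\mapsto\phi[\mu]$ are continuous.
Hence $s$ has a neighborhood $U_s$ such that $|a_s-F(\mu)|<\epsilon'+1/n$ whenever $\phi[\mu]\in U_s$.
Average the constants $a_s$ using a partition of unity subordinate to a finite subcover of $H$.
This gives a continuous $\rho'$ on $H$ with the required error, and we extend it continuously to $\R^m$.

(b) Apply Lemma~\ref{lem:match} to the centroid, with $\kappa=m+1$ and $k=m^2$.
The resulting $X$ has size $n$ and satisfies $\phi[\mu_X]=\psi[\mu]$.
Thus
\[
|\rho(\psi[\mu])-F(\mu)|\le\epsilon+W_1(\mu_X,\mu)\le\epsilon+4n^{-1/d}+\frac{m(m+1)}{n}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:deep}}\label{app:deep}
\begin{proof}
Write $\phi=\phi_\mu$, $s=s(\mu)=\phi[\mu]$, $H=\conv\phi(\K)$ and $\kappa=\kappa(\mu)$.
Suppose that $\phi[\nu]=s$.
If the first $r-1$ pooled vectors of $\nu$ and $\mu$ agree, then $s_r(\nu)$ is the $r$-th block of $\phi[\nu]$, which equals $s_r(\mu)$.
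By induction,
\begin{equation}\label{eq:frozen}
\phi[\nu]=s\quad\Longrightarrow\quad f(\nu)=f(\mu).
\end{equation}

(a) Let $\widehat H=\conv\{(\phi(x),g(x)):x\in\K\}\subset\R^{m+1}$.
This set projects onto $H$.
Its fiber over $s$ is $\{s\}\times[a,b]$ for an interval that contains $F(\mu)$.
Fix $\theta$ with $m\kappa/n<\theta<1/2$, and let $t$ be either $(1-\theta)a+\theta b$ or $\theta a+(1-\theta)b$.

Let $u\ge0$ be affine on $\widehat H$, with its maximum attained at $p$.
Applying \eqref{eq:kappa-geo} to the projection of $p$ and lifting, we find $p'\in\widehat H$ such that $(p+(\kappa-1)p')/\kappa$ lies in the fiber over $s$.
The value of $u$ there is at least $u(p)/\kappa$.
The same bound then holds at one endpoint of the fiber, and so $u(s,t)\ge\theta u(p)/\kappa$.
By \eqref{eq:kappa-dual}, $(s,t)$ has asymmetry at most $\kappa/\theta$ in $\widehat H$.

Since $n>m\kappa/\theta$, Lemma~\ref{lem:kane} with $M=m+1$ gives $X$ of size $n$ with $\phi[\mu_X]=s$ and $F(\mu_X)=t$.
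By \eqref{eq:frozen}, $|f(\mu)-t|\le\epsilon$.
Using both choices of $t$, we obtain
\[
\Bigl|f(\mu)-\frac{a+b}2\Bigr|+(1-2\theta)\frac{b-a}2\le\epsilon .
\]
Since $F(\mu)\in[a,b]$, it follows that $|f(\mu)-F(\mu)|\le\epsilon/(1-2\theta)$.
Now let $\theta$ decrease to $m\kappa/n$.

(b) Put $k=\lfloor(m-1)\kappa\rfloor+1$.
Since $\kappa\ge1$, we have $k+m\le2m\kappa<n$.
Lemma~\ref{lem:match}, with $c=s$, gives $X$ of size $n$ such that $\phi[\mu_X]=s$ and $W_1(\mu_X,\mu)\le4n^{-1/d}+2m\kappa/n$.
By \eqref{eq:frozen}, $f(\mu)=f(\mu_X)$, which is within $\epsilon$ of $F(\mu_X)$.
The Lipschitz property of $F$ completes the proof.
\end{proof}

\end{document}
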